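# The Locality of Distributed Principal Subspace Estimation: Centralized Accuracy Without Global Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $N$ sensors observes one coordinate of $p$ complex Gaussian sources in white noise and must output its own row of a basis of the principal subspace. Existing algorithms keep the rows consistent by averaging over the whole network. We show that this is unnecessary, and we determine how far information has to travel. Assume Rayleigh gains, with $p$ and the per-sensor signal-to-noise ratio fixed. Suppose that each node hears a neighborhood of order $V$ nodes, and that neighborhoods of twice the radius cover a vanishing fraction of the network. Then the optimal squared error after $T$ samples has exact order $1/T+1/V^2$ in probability, however large $N$ is. On every connected graph with $N\ge T$, one round of $p$ scalars per link per sample attains the centralized error, with its exact constant as $T\to\infty$, even when $T$ is far below the diameter. No covariance-based algorithm, such as the distributed Oja rule or power method, can do this. Its error stays bounded away from zero until a constant fraction of node pairs have overlapping neighborhoods. Our algorithm uses a shared random codebook and returns an unnormalized basis. Reaching the term $1/V^2$ requires an exponential-time local search.

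**Index Terms**—Average consensus, common randomness, distributed algorithm, gossiping, locality, lower bounds, subspace estimation, subspace tracking.

## I. INTRODUCTION

A principal subspace is a global object. Even if every region of a sensor network knows its own part of the subspace perfectly, the regions must express their parts in one basis before those parts can be stacked. For a single eigenvector, they must agree on a phase.

Li, Scaglione and Manton [1] obtain this agreement by running $K$ rounds of average consensus inside every step of Oja's rule [2]. Their analysis requires $N\lambda_2^K\ll1$, where $\lambda_2$ is the second eigenvalue of the gossip matrix. On a planar grid this means $K\gtrsim N\log N$ rounds per sample. Their aim was centralized accuracy in large deployments using only near-neighbor communication. This paper asks whether that aim can be met at a cost that does not grow with the network.

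### A. Problem Statement

At times $t=1,\dots,T$, node $i$ of a graph observes the $i$th entry of

$$r_t=As_t+\sigma w_t\in\mathbb C^N, \tag{1}$$

where $A\in\mathbb C^{N\times p}$ is unknown and has rows $a_i$. The principal subspace of the covariance $AA^H+\sigma^2I$ is the range of $A$. As in [1], node $i$ outputs only a row $x_i\in\mathbb C^{1\times p}$. The stacked matrix $X$ has error

$$\mathcal L(X)=\frac1N\min_{G\in\mathbb C^{p\times p}}\|A-XG\|_F^2 . \tag{2}$$

When $A^HA/N$ is bounded above and below, $\mathcal L$ is equivalent to the sum of the squared sines of the principal angles. Unlike [1], we do not require the columns of $X$ to be orthonormal. We seek the smallest error attainable when $x_i$ may depend only on data within $R$ hops of node $i$.

### B. Previous Works

Decentralized orthogonal iteration and power methods [3]–[6], like the adaptive rules of [1], approximate network-wide inner products; see [7] for a survey. Their accuracy therefore depends on the mixing time of the graph. Recent accelerated methods for data split by samples also depend on the spectral gap [8]. Lower bounds for data split by coordinates [9], [10] count bits rather than distance. Distance causes an irreducible loss in decentralized decision-making [11], and it governs synchronization from noisy relative phases [12]. We are not aware of an earlier guarantee for (1) that reaches centralized accuracy before information can cross the network.

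Several of our ingredients come from elsewhere. Our notion of locality is that of Linial [13]. Common samples have been used to align independently learned representations [14]. Agreement without communication from correlated observations was studied in [15]–[17], and the random codebook of Bogdanov and Mossel [17] is the closest precedent for ours. Selecting the first acceptable entry of a shared list is correlated sampling [18], and our coarse-to-fine schedule is in the spirit of iterative phase estimation [19]. Our lower bound extends Witsenhausen's maximal correlation argument [15] to all harmonics of a phase. The cited agreement results concern discrete outputs. Here arbitrarily many parties must agree on a continuous basis, and the issue is the attainable precision.

### C. Local Data Fusion and Main Results

The source vector $s_t$ reaches all sensors at once, so the samples themselves carry a common reference frame. The outer product $r_tr_t^H$ discards its phase. Thus the sample covariance, although sufficient at a fusion center, is not sufficient in a network.

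For Gaussian sources, Rayleigh gains, fixed $p,\sigma$ and $N,T\to\infty$, we prove the following, with errors measured in probability.

1. If all $R$-balls have order $V$ nodes and all $2R$-balls have $o(N)$ nodes, the optimal error has exact order $1/T+1/V^2$ (Theorem 5.2). On a large planar torus, order $T^{1/4}$ hops are necessary and sufficient for the centralized rate.
2. On every connected graph with $N\ge T$, one short message per link and direction per sample gives error $(1+o(1))p\sigma^2/T$. A fusion center cannot do better (Theorem 6.1).
3. If the $2R$-balls have $o(N)$ nodes, every covariance-based algorithm has error bounded away from zero, whatever $T$ is (Theorem 5.1).

The underlying upper bound is nonasymptotic and holds for deterministic $A$ whose rows are locally well spread. The underlying lower bound needs only random sensor phases and two moment conditions.

### Notation and Outline

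$B(i,R)$ is the ball of radius $R$ around node $i$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Gaussian variables are circularly symmetric. Constants $c,C$ may change from line to line and never depend on $N$, $T$ or the graph. We often use the fact that every $L^q$ norm of a centered Gaussian matrix is at most $C_q$ times its $L^2$ norm.

Section II sets up the model. Section III introduces the two protocols that Section IV combines into an algorithm. Section V proves the matching limit. Section VI treats streaming, tracking and gossip. The longer proofs are in the appendices.

## II. PROBLEM SETUP

Assumption 1 holds throughout. Assumption 2 is used only where stated.

*Assumption 1:* In (1), the vectors $s_t\sim\mathcal{CN}(0,I_p)$ and $w_t\sim\mathcal{CN}(0,I_N)$ are all independent, and $\sigma>0$.

*Assumption 2 (Rayleigh gains):* The entries of $A$ are independent $\mathcal{CN}(0,1)$ variables, independent of the sources and the noise.

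An algorithm is **$R$-local** if $x_i$ is a measurable function of $\{r_t(j):t\le T,\ j\in B(i,R)\}$ and of a shared random seed that is independent of $A$ and the data. Any algorithm that uses $R$ communication rounds in total is $R$-local, whatever its message sizes and memory.

An algorithm is **covariance-based** if its output depends on the data only through $r_1r_1^H,\dots,r_Tr_T^H$. This includes both algorithms of [1], and the power methods of [4]–[6] with data-independent initialization.

*Lemma 2.1 (Centralized benchmark):* Let Assumption 2 hold and $N,T\to\infty$. For every estimator with access to all the data and every $\epsilon>0$,

$$\Pr\{\mathcal L\le(1-\epsilon)p\sigma^2/T\}\to0 .$$

*Proof:* See Appendix A. ∎

## III. LOCAL AVERAGING AND THE ANCHOR PROTOCOL

### A. Local Averaging

Let $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}=1$. Examples are uniform weights on a ball or a cluster, and the entries of $W^K$ after $K$ consensus rounds. No mixing condition is imposed.

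The first $p$ samples form the *pilot block*, and node $j$ stores them as the row $b_j=(r_1(j),\dots,r_p(j))$. For $t>p$, node $i$ obtains

$$y_t^{(i)}=\sum_j\omega_{ij}\,b_j^Hr_t(j)\in\mathbb C^p . \tag{3}$$

This is the only communication. If the weights are spread over $V$ nodes, we will see that typically $y_t^{(i)}=G_i(s_t+z_t)$, with $z_t$ of size $V^{-1/2}$. The matrix $G_i$ is unknown and differs from node to node.

### B. The Anchor Protocol

Fix $J\ge0$, and put $m_l=4p\,2^l$ and $m=m_J$. The protocol takes a $p\times p$ matrix $Y_0$ and $p\times m_l$ matrices $Y_l$, $1\le l\le J$. The shared seed is a codebook of independent $m_l\times p$ matrices $E_{l,1},E_{l,2},\dots$, with independent $\mathcal{CN}(0,m_l^{-2})$ entries.

Set $F_0=Y_0$. At level $l=1,\dots,J$, select the first $k$ such that

$$m_l\,\|F_{l-1}^{-1}Y_lE_{l,k}-I\|_F\le1 , \tag{4}$$

and set $F_l=Y_lE_{l,k}$. The output $F_J$ is the *anchor*. The search ends almost surely when the inputs have rank $p$.

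Two properties are immediate. First, replacing every $Y_l$ by $GY_l$, with $G$ invertible, leaves the selected indices unchanged and replaces $F_J$ by $GF_J$. Second, $F_l=F_{l-1}(I+\Delta_l)$ with $\|\Delta_l\|_F\le1/m_l$. Since the $m_l$ double and $m_0\ge4$,

$$\|F_J-F_l\|_F\le\frac{2\|F_l\|}{m_l},\qquad \|F_l\|\le2\|F_0\|,\qquad \|F_l^{-1}\|\le2\|F_0^{-1}\| . \tag{5}$$

The idea is that a selected codeword has norm about $m_l^{-1/2}$, so it attenuates input noise of size $\eta$ to $\eta/\sqrt{m_l}$. Different nodes tend to select the same codeword while this is below the tolerance $1/m_l$, that is, up to $m_l\approx\eta^{-2}$. By (5), a node that selects a different codeword moves its anchor by only $O(1/m_l)$.

*Lemma 3.1 (Anchor precision):* Let $F^*$ be the anchor of independent standard Gaussian inputs $S_0,\dots,S_J$. For $\delta\in(0,1)$ there are $\eta_0\le1$ and $C$, depending only on $p$ and $\delta$, with the following property. For every $0<\eta\le\eta_0$ there is an event $\mathcal G$, determined by the $S_l$ and the codebook, such that:

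1. $\Pr(\mathcal G)\ge1-\delta$, and $\|F^*\|,\|(F^*)^{-1}\|\le C$ on $\mathcal G$.
2. Let the $Z_l$ have independent $\mathcal{CN}(0,\Sigma)$ columns with $\|\Sigma\|\le\eta^2$, independent of the $S_l$ and the codebook. Then the anchor $F$ of the inputs $S_l+Z_l$ satisfies

$$\mathbb E\big[1_{\mathcal G}\|F-F^*\|_F^2\big]\le C\,(\eta^2/m+\eta^4).$$

*Proof:* See Appendix B. ∎

The event $\mathcal G$ does not involve the noise. One event therefore serves all nodes, and no union bound over the network is needed.

## IV. LOCAL PRINCIPAL SUBSPACE ESTIMATION

### Algorithm

The pilot block and the anchor inputs use at most $2m$ samples. A further $n$ samples form the *regression block*, where $4m\le n\le T-2m$.

---

**Algorithm 1: Anchored Subspace Estimation (at node $i$)**

1. Store the pilot row $b_i$. Obtain $y_t^{(i)}$ from (3) for the later samples.
2. Arrange the first of these vectors as the columns of $Y_0,\dots,Y_J$, and compute their anchor $F$.
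3. Let $Y\in\mathbb C^{p\times n}$ collect $y_t^{(i)}$ over the regression block, and let $r\in\mathbb C^{1\times n}$ collect $r_t(i)$.
4. Output $x_i=rY^H(YY^H)^{-1}F$. If any of $Y_0,\dots,Y_J,Y$ has rank below $p$, output $0$.

---

The output is unchanged when all $y_t^{(i)}$ are multiplied by one invertible matrix, so the unknown $G_i$ cancels. The nodes need not know $N$, $\sigma$ or $V$.

### A. Error Analysis

Given $V,\mu\ge1$, call node $i$ *regular* if

$$\max_j\omega_{ij}\le\frac1V\quad\text{and}\quad\mu^{-1}I\preceq M_i:=\sum_j\omega_{ij}a_j^Ha_j\preceq\mu I .$$

Let $\beta=N^{-1}\sum_{i\text{ not regular}}(1+\|a_i\|^2)$. For $p=1$, the condition on $M_i$ holds for every steering vector with unit-modulus entries.

We compare with an oracle that knows the source matrix $S\in\mathbb C^{p\times n}$ of the regression block. Its estimate $\tilde A$ has rows $\tilde a_i=rS^H(SS^H)^{-1}$. Its error $\mathcal L_0=\|\tilde A-A\|_F^2/N$ has mean $p\sigma^2/(n-p)$. By the law of large numbers, $\mathcal L_0=(1+o_P(1))p\sigma^2/n$ as $N,n\to\infty$.

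*Theorem 4.1 (Upper bound):* Fix the weights and a matrix $A$ with $\|A\|_F^2\le\mu pN$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\sqrt{\mathcal L(X)}\le\sqrt{\mathcal L_0}+C\Big(\frac1{Vm}+\frac1{V^2}+\beta\Big)^{1/2},$$

where $C$ depends only on $p,\sigma,\mu,\delta$.

*Proof:* See Appendix C. ∎

*Corollary 4.1:* Let Assumption 2 hold, let all weights be at most $1/V$, and let $N,n\to\infty$. Then

$$\sqrt{\mathcal L}\le(1+o_P(1))\,\sigma\sqrt{p/n}+O_P\big((Vm)^{-1/2}+V^{-1}\big). \tag{6}$$

In particular, for $m\asymp T^{2/3}$ and $n=T-2m$,

$$\sqrt{\mathcal L}\le(1+o_P(1))\,\sigma\sqrt{p/T}+O_P(1/V). \tag{7}$$

*Proof:* Take $\mu=2$. The matrix $M_i-I$ is a weighted sum of independent centered matrices, with $\sum_j\omega_{ij}^2\le1/V$. Its eighth moment is therefore at most $C/V^4$, and node $i$ is irregular with probability at most $C/V^4$. Cauchy–Schwarz gives $\mathbb E\beta\le C/V^2$. Also $\|A\|_F^2\le2pN$ with probability tending to one. Theorem 4.1 gives (6), and (7) follows from $1/(Vm)\le V^{-2}+m^{-2}$. ∎

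## V. THE LIMIT OF LOCAL ALGORITHMS

The next result shows that the term $1/V^2$ is unavoidable. It holds even when $A$ is known up to the phases of the sensors' oscillators.

*Theorem 5.1 (Lower bound):* Let $a_j=e^{\mathrm i\phi_j}a_j^\circ$, with independent uniform phases $\phi_j$ and a known matrix $A^\circ$ satisfying

$$\frac1N(A^\circ)^HA^\circ\succeq\mu^{-1}I,\qquad\frac1N\sum_j\|a_j^\circ\|^4\le\mu^2 .$$

Let $\Lambda=(N\sigma^2)^{-1}\sum_i\sum_{j\in B(i,R)}\|a_j^\circ\|^2$ be the average signal-to-noise ratio of a ball. There are $c,C>0$, depending only on $p$ and $\mu$, such that the following holds whenever at most $cN^2$ ordered pairs of nodes are within distance $2R$. For every $T$ and $\epsilon>0$:

1. Every $R$-local algorithm has $\Pr\{\mathcal L\le\epsilon\}\le C(1+\Lambda)\sqrt\epsilon$.
2. Every $R$-local covariance-based algorithm has $\Pr\{\mathcal L\le\epsilon\}\le C\sqrt\epsilon$.

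*Proof:* See Appendix D. ∎

Rayleigh gains have this form, with $A^\circ$ Gaussian and independent of the phases. The two conditions then hold for $\mu=p+1$ with probability tending to one as $N\to\infty$. Moreover, $\mathbb E\Lambda$ is $p/\sigma^2$ times the average size of an $R$-ball.

*Theorem 5.2 (Exact order):* Let Assumption 2 hold and $N,T\to\infty$. Suppose that every $R$-ball has between $V$ and $\kappa V$ nodes, with $\kappa$ fixed, and that the largest $2R$-ball has $o(N)$ nodes.

1. An $R$-local algorithm attains $\mathcal L=O_P(1/T+1/V^2)$. If $V/\sqrt T\to\infty$, it attains $\mathcal L=(1+o_P(1))p\sigma^2/T$.
2. For every $\delta>0$ there is $c_\delta>0$ such that all $R$-local algorithms satisfy

$$\limsup\Pr\{\mathcal L\le c_\delta(1/T+1/V^2)\}\le\delta .$$

*Proof:* For the first part, apply (7) with uniform weights on balls, together with Lemma 2.1. For the second, conditioning on $A^\circ$ in Theorem 5.1 gives $\Pr\{\mathcal L\le2c_\delta/V^2\}\le C\sqrt{c_\delta}+o(1)$. Lemma 2.1 gives $\Pr\{\mathcal L\le2c_\delta/T\}\to0$ for small $c_\delta$. The event in question is contained in the union of these two. ∎

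On a $d$-dimensional torus with $1\le R=o(N^{1/d})$, the optimal error therefore has order $1/T+R^{-2d}$.

## VI. STREAMING, TRACKING AND GOSSIP

### A. One Round per Sample on Every Network

*Theorem 6.1:* Let Assumption 2 hold, and take any sequence of connected graphs with $N\ge T\to\infty$.

1. Algorithm 1 can be run with one communication round per sample, and $p$ complex numbers per link and direction in each round, so that at time $T$

$$\mathcal L=(1+o_P(1))\,p\sigma^2/T .$$

The parameter $m$ may tend to infinity arbitrarily slowly.

2. If the largest ball of radius $2KT$ has $o(N)$ nodes, every covariance-based algorithm with $K$ rounds per sample has $\limsup\Pr\{\mathcal L\le\epsilon\}\le C\sqrt\epsilon$ for all $\epsilon>0$.

*Proof:* Let $m\to\infty$ with $m=o(T)$, and put $V=\lceil T/\sqrt m\rceil$. Choose in advance a maximal set of roots at pairwise distance greater than $2V$. A simultaneous breadth-first search from these roots splits the graph into trees of depth at most $2V$. Each tree contains the $V$-ball of its root, and so has at least $V$ nodes. Use uniform weights on each tree.

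A node at depth $h$ sends its partial sum of (3) for sample $t$ to its parent in round $t+2V-h$. The root then passes the average down the tree. Every node has $y_t^{(i)}$ by round $t+4V$, and each link carries at most one $p$-vector per direction per round. We can therefore take $n=T-2m-4V=(1-o(1))T$.

Both $1/(Vm)$ and $1/V^2$ are $o(1/T)$, so (6) and Lemma 2.1 prove the first part. The second part is Theorem 5.1 with $R=KT$. ∎

This has a direct consequence for tracking under block fading, where $A$ is redrawn independently every $T$ samples. Restarting Algorithm 1 in each block gives the centralized error at the end of each block. Data from earlier blocks are independent of the current block and can be counted as part of the seed, so the second part also applies to each block. Hence, on a bounded-degree network that is large enough relative to $KT$, a covariance-based tracker fails in every block, however long it has been running.

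### B. Deterministic and Randomized Gossip

Trees are not essential. Let $W$ be the lazy simple random walk on a $d$-dimensional torus, and run $K\le N^{2/d}$ consensus rounds per sample. The standard heat kernel bound $[W^K]_{ij}\le CK^{-d/2}$ and (7) give $\mathcal L=O_P(1/T+K^{-d})$ under Assumption 2. In the plane, the centralized constant is attained once $K\gg\sqrt T$, for every $N\ge K$.

For asynchronous gossip [20], each node stacks its vectors $b_j^Hr_t(j)$ into one message, so that all samples receive the same weights. Each link is activated by an independent unit-rate Poisson clock, and its endpoints then average their messages.

*Corollary 6.1:* Let Assumption 2 hold, $N,T\to\infty$, $m\asymp T^{2/3}$ and $n=T-2m$. On any connected graph, gossiping for time $\tau$ gives $\mathcal L=O_P(1/T+N^{-1/2}+\tau^{-1/4})$.

*Proof:* By time reversal, each row of the weight matrix has the law of the averaging process $x$ started from a unit mass [21]. An exchange on $\{u,v\}$ lowers $\|x\|^2$ by $(x_u-x_v)^2/2$.

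We use a Nash-type argument. Let $h=\max_ux_u\ge\|x\|^2$. Fewer than $2/h$ entries exceed $h/2$. If $h\ge2/N$, a path of length at most $2/h$ therefore joins the maximum to an entry at most $h/2$. Cauchy–Schwarz along this path gives $\sum_{\{u,v\}}(x_u-x_v)^2\ge h^3/8$.

By Jensen's inequality, $f=\mathbb E\|x\|^2-2/N$ satisfies $f'\le-f_+^3/16$. Thus $\mathbb E\|x\|^2\le q:=2/N+\sqrt{8/\tau}$. The claim is trivial for $q>1$. Otherwise take $V=q^{-1/4}$. A row has a weight above $1/V$ with probability at most $V^2q=\sqrt q$. As in Corollary 4.1, $\mathbb E\beta\le C\sqrt q$, and Theorem 4.1 applies conditionally on the weights. ∎

## VII. CONCLUSION

For Gaussian sources and Rayleigh gains at a fixed signal-to-noise ratio, principal subspace estimation is a local problem. On large networks with comparable neighborhoods, hearing $V$ sensors costs an error of order $1/V^2$. Network-wide communication is forced on covariance-based algorithms only because they discard the phase of the samples.

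The results have limits. The bounds hold in probability, and we have not optimized their dependence on $p$, $\sigma$ or the confidence level. The search (4) takes time exponential in $m$. This is mild in Theorem 6.1, where $m$ may grow arbitrarily slowly, but we do not know an efficient algorithm that attains $1/V^2$. Tracking under continuous drift also remains open.

## APPENDIX A

*Proof of Lemma 2.1:* Reveal the full source matrix $S\in\mathbb C^{p\times T}$ to the estimator. Given $S$, the data and the seed, we have $A=\bar A+Z\Sigma^{1/2}$. Here $\bar A$ is fixed, $Z$ is standard Gaussian, and $\Sigma=(I+SS^H/\sigma^2)^{-1}$. The projector $P$ onto the range of $X$ is also fixed, and has rank at most $p$. Hence

$$N\mathcal L=\|(I-P)A\|_F^2\ge\lambda_{\min}(\Sigma)\,\|(I-P)(\bar A\Sigma^{-1/2}+Z)\|_F^2 .$$

The last factor is a noncentral chi-square variable. It stochastically dominates a sum of $(N-p)p$ independent unit exponentials. Since $\lambda_{\min}(\Sigma)=(1+o_P(1))\sigma^2/T$, the claim follows. ∎

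## APPENDIX B

*Proof of Lemma 3.1:* Write $F_l^*$ and $F_l$ for the noiseless and noisy runs, and put $\theta_l=\eta\sqrt{m_l}$. Let $\bar\theta\le1$ be a small constant depending on $p$ and $\delta$, and let $\eta_0=\bar\theta/\sqrt{m_0}$. Let $J'$ be the largest $l\le J$ with $\theta_l\le\bar\theta$. The constants in Steps 1 and 2 do not depend on $\bar\theta$, once it is small enough.

**Step 1: The event $\mathcal G$.** Put $Q_l=S_lS_l^H/m_l$. Let $\mathcal G_1$ be the event that $\|S_0\|,\|S_0^{-1}\|\le B$ and $B^{-1}I\preceq Q_l\preceq BI$ for all $l\ge1$. These matrices are almost surely invertible, and $\Pr\{\|Q_l-I\|>1/2\}\le4p^2/m_l$ is summable. So some $B=B(p,\delta)$ gives $\Pr(\mathcal G_1)\ge1-\delta/2$. On $\mathcal G_1$, (5) bounds $F_l^*$ and its inverse by $2B$.

For a candidate $E$ at level $l$, let $d^*(E)$ and $d(E)$ be the left side of (4) in the noiseless and noisy runs. Put $\kappa_l=\theta_l^{1/4}$. Let $\mathcal G_2$ be the event that, for each $1\le l\le J'$, the first candidate with $d^*\le1+\kappa_l$ has $d^*\le1-\kappa_l$.

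Given $S_l$, the matrix $S_lE$ has density

$$f_{Q_l}(U)=(m_l/\pi)^{p^2}(\det Q_l)^{-p}\exp\big(-m_l\operatorname{tr}U^HQ_l^{-1}U\big). \tag{8}$$

On $\mathcal G_1$, this density varies by at most a constant factor within distance $C/m_l$ of $F_{l-1}^*$. The sets $\{d^*\le x\}$ correspond to the images of Frobenius balls of radius $x$ under one affine map. Conditionally on the sources and the earlier codebooks, it follows that

$$\Pr\{d^*>1-\kappa_l\mid d^*\le1+\kappa_l\}\le C\kappa_l .$$

Summing the geometric series gives $\Pr(\mathcal G_1\setminus\mathcal G_2)\le C\bar\theta^{1/4}\le\delta/2$. Set $\mathcal G=\mathcal G_1\cap\mathcal G_2$. This proves the first assertion.

**Step 2: Failure at one level.** Call a candidate $E$ at level $l$ *quiet* if $\|Z_lE\|_F\le\theta_l^{1/2}/m_l$. Level $l\ge1$ *succeeds* if both runs select the same candidate and it is quiet. Level $0$ succeeds if $E=I$ is quiet. After a success, $F_l-F_l^*=Z_lE$. We claim that, for $1\le l\le J'$,

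$$\Pr\{\mathcal G,\ \text{level }l\text{ is the first to fail}\}\le C\theta_l^6 . \tag{9}$$

Drop the subscript $l$ from $S,Z,Q,\theta,\kappa$, and put $\hat S=S+Z$. Given sources in $\mathcal G_1$, both $Z$ and $ZS^H$ are centered Gaussian with $L^2$ norm at most $C\theta$. By Markov's inequality for the 24th moment, outside probability $C\theta^6$,

$$\|Z\|_F\le\theta^{3/4},\qquad\|ZS^H\|_F\le\theta^{3/4}. \tag{10}$$

Condition on the sources, on $Z_0,\dots,Z_l$, and on the codebooks of earlier levels. Assume $\mathcal G_1$, (10), and success at level $l-1$. The last of these gives

$$\|F_{l-1}-F_{l-1}^*\|_F\le2\theta^{1/2}/m_l,$$

so $F_{l-1}$ and its inverse are bounded. We establish three facts.

*(a) The acceptance probabilities are comparable.* By (10), $\hat Q=\hat S\hat S^H/m_l$ satisfies $\|\hat Q-Q\|\le3\theta^{3/4}/m_l$. By (8), $f_{\hat Q}$ and $f_Q$ are within a constant factor of each other within distance $C/m_l$ of $F_{l-1}^*$. Both acceptance regions lie in that set, and their volumes are comparable. Thus $q:=\Pr\{d\le1\}$ and $q^*:=\Pr\{d^*\le1\}$ satisfy $q\le Cq^*$.

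*(b) Acceptable candidates are usually quiet.* Let $M$ be $S$ or $\hat S$. Given $ME=U$,

$$E=M^H(MM^H)^{-1}U+E_\perp , \tag{11}$$

where $E_\perp$ is the projection of $E$ onto the kernel of $M$ and is independent of $ME$. For bounded $U$, (10) gives

$$\|ZM^H(MM^H)^{-1}U\|_F\le C\theta^{3/4}/m_l .$$

Also, $ZE_\perp$ is centered Gaussian with $L^2$ norm at most $C\theta^{3/4}/m_l$. Using the 24th moment again,

$$\Pr\{\min(d,d^*)\le1,\ E\text{ not quiet}\}\le C\theta^6(q+q^*)\le C\theta^6q^* .$$

*(c) The two runs score quiet candidates alike.* If $E$ is quiet and $\min(d,d^*)\le1$, then $SE$ is bounded. Moreover,

$$F_{l-1}^{-1}\hat SE-(F_{l-1}^*)^{-1}SE=F_{l-1}^{-1}ZE+\big(F_{l-1}^{-1}-(F_{l-1}^*)^{-1}\big)SE .$$

Hence $|d-d^*|\le C\theta^{1/2}<\kappa$.

Let $k^*$ be the index selected by the noiseless run. The event $\{k^*\ge k\}$ is independent of the $k$th candidate, and $\mathbb Ek^*=1/q^*$. By (b), outside probability $C\theta^6$, every candidate with index at most $k^*$ and $\min(d,d^*)\le1$ is quiet.

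On $\mathcal G_2$, the candidates before $k^*$ have $d^*>1+\kappa$, so by (c) the noisy run rejects them. Candidate $k^*$ has $d^*\le1-\kappa$ and is quiet, so the noisy run accepts it. Level $l$ then succeeds, which proves (9).

**Step 3: Summing the errors.** If level $l\ge1$ is the first to fail, then (5), applied to both runs at level $l-1$, gives $\|F-F^*\|_F\le C/m_l$ on $\mathcal G$. By (9), these cases contribute at most

$$C\sum_{l\le J'}\frac{\theta_l^6}{m_l^2}=C\eta^4\sum_{l\le J'}\theta_l^2\le C\eta^4 .$$

Level $0$ fails with probability at most $C\eta^8$, by the 16th moment of $Z_0$. On $\mathcal G$ we always have $\|F-F^*\|_F\le C(1+\|Z_0\|)$. By Cauchy–Schwarz, this case also contributes at most $C\eta^4$.

Finally, suppose that all levels up to $J'$ succeed. Let $E^*$ be the noiseless selection at level $J'$, with $E^*=I$ if $J'=0$. By (5),

$$\|F-F^*\|_F\le\|Z_{J'}E^*\|_F+1_{\{J'<J\}}\,C/m_{J'} .$$

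The matrix $E^*$ is independent of $Z_{J'}$. Its selection depends only on the products $S_{J'}E$, so (11) gives $\mathbb E[1_{\mathcal G_1}\|E^*\|_F^2]\le C/m_{J'}$. This case therefore contributes at most

$$C\eta^2/m_{J'}+1_{\{J'<J\}}\,C/m_{J'}^2 .$$

If $J'=J$, this is $C\eta^2/m$. Otherwise $m_{J'}>\bar\theta^2/(2\eta^2)$, and it is at most $C\eta^4$. ∎

## APPENDIX C

*Proof of Theorem 4.1:*

**Step 1: The local averages.** Write $b_j=a_jS_b+\sigma v_j$, where $S_b$ is the $p\times p$ source matrix of the pilot block and $v_j$ is the pilot noise. Choose $B$ so that the event $\mathcal G_0=\{\|S_b\|,\|S_b^{-1}\|\le B\}$ has probability at least $1-\delta/3$. By (3),

$$y_t^{(i)}=G_is_t+\sigma\sum_j\omega_{ij}b_j^Hw_t(j),\qquad G_i=S_b^HM_i+\sigma\sum_j\omega_{ij}v_j^Ha_j .$$

For a regular node $i$, let $\mathcal H_i$ be the event that

$$\Big\|\sigma\sum_j\omega_{ij}v_j^Ha_j\Big\|\le\frac1{2B\mu}\quad\text{and}\quad\sum_j\omega_{ij}\|v_j\|^2\le2p .$$

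The two sums have means $0$ and $p$, and fourth central moments at most $C/V^2$. Hence $\Pr(\mathcal H_i^c)\le C/V^2$.

On $\mathcal G_0\cap\mathcal H_i$ we have $\|G_i^{-1}\|\le2B\mu$ and $\sum_j\omega_{ij}\|b_j\|^2\le C$. By the invariance of the algorithm, we may then replace $y_t^{(i)}$ by

$$s_t+z_t,\qquad z_t=\sigma G_i^{-1}\sum_j\omega_{ij}b_j^Hw_t(j).$$

Given the pilot block, the $z_t$ are i.i.d. Gaussian and independent of the sources, with

$$\|\operatorname{Cov}z_t\|\le\eta^2:=C_1/V,\qquad\gamma_i:=\|\mathbb E\,w_t(i)z_t^H\|\le C\|b_i\|/V .$$

Apply Lemma 3.1 with $\delta/3$ and this $\eta$, which is the same for all nodes. It provides one event $\mathcal G$ and one noiseless anchor $F^*$. If $\eta>\eta_0$, then $V\le C$, and the theorem holds trivially because $\mathcal L\le\mu p$.

**Step 2: The regression.** Condition on a pilot block in $\mathcal G_0\cap\mathcal H_i$. On the regression block put $\hat S=S+Z$, $Q=SS^H/n$ and $\hat Q=\hat S\hat S^H/n$. Let $\hat a_i=r\hat S^H(\hat S\hat S^H)^{-1}$. Then

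$$\hat a_i-\tilde a_i=\big[rZ^H/n+\tilde a_i(Q-\hat Q)\big]\hat Q^{-1}.$$

Since $n\ge16p$ and $\operatorname{Cov}(s_t+z_t)\succeq I$, inverse Wishart moments bound the $L^8$ norms of $Q^{-1}$ and $\hat Q^{-1}$ by $C$. They also bound that of $\tilde a_i$ by $C(1+\|a_i\|)$.

The matrices $rZ^H/n$ and $\hat Q-Q$ are averages of $n$ i.i.d. terms. Their means have norms $\sigma\gamma_i$ and at most $\eta^2$. Their fluctuations in $L^8$ are at most $C(1+\|a_i\|)\eta/\sqrt n$ and $C\eta/\sqrt n$. Hölder's inequality gives

$$\mathbb E\|\hat a_i-\tilde a_i\|^2\le C(1+\|a_i\|^2)(\eta^4+\eta^2/n)+C\gamma_i^2 .$$

Since $\gamma_i\le\eta\le1$, we also have $\mathbb E\|\hat a_i\|^2\le C(1+\|a_i\|^2)$.

Now $x_i-\tilde a_iF^*=\hat a_i(F-F^*)+(\hat a_i-\tilde a_i)F^*$. Given the pilot block, the regression block is independent of the anchor blocks and the codebook. Use Lemma 3.1, $n\ge m$, and $\mathbb E[1_{\mathcal G_0}\|b_i\|^2]\le C(1+\|a_i\|^2)$ to obtain

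$$\mathbb E\big[1_{\mathcal G\cap\mathcal G_0\cap\mathcal H_i}\|x_i-\tilde a_iF^*\|^2\big]\le C(1+\|a_i\|^2)\Big(\frac1{Vm}+\frac1{V^2}\Big). \tag{12}$$

**Step 3: A bound valid at every node.** Condition on an arbitrary pilot block. The pairs $(r_t(i),y_t^{(i)})$ are then i.i.d. and jointly Gaussian. If $\operatorname{Cov}y_t^{(i)}$ is singular, then $x_i=0$. Otherwise, by invariance, we may assume that this covariance is $I$.

Write $r_t(i)=g\,y_t^{(i)}+e_t$, with $e_t$ independent of $y_t^{(i)}$. Then

$$\mathbb E\|rY^H(YY^H)^{-1}\|^2=\|g\|^2+\frac{p\operatorname{Var}e_t}{n-p}\le\|a_i\|^2+\sigma^2 .$$

By (5), $\|F\|\le2\|Y_0\|$, and $Y_0$ is standard Gaussian and independent of the regression block. Together with the bound on $F^*$, this gives

$$\mathbb E\big[1_{\mathcal G}\|x_i-\tilde a_iF^*\|^2\mid\text{pilot block}\big]\le C(1+\|a_i\|^2). \tag{13}$$

**Step 4: Conclusion.** Use (13) for irregular nodes and on $\mathcal H_i^c$, and use (12) otherwise. Summing over $i$,

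$$\frac1N\mathbb E\big[1_{\mathcal G\cap\mathcal G_0}\|X-\tilde AF^*\|_F^2\big]\le C\Big(\frac1{Vm}+\frac1{V^2}+\beta\Big).$$

Apply Markov's inequality at level $\delta/3$. Taking $G=(F^*)^{-1}$ in (2) gives, on $\mathcal G$,

$$\sqrt{N\mathcal L}\le\|A-\tilde A\|_F+C\|X-\tilde AF^*\|_F .$$

This proves the theorem. ∎

## APPENDIX D

*Proof of Theorem 5.1:* We may fix the seed. For a tuple $I=(i_1,\dots,i_p)$ of nodes, let $A_I$ and $X_I$ be the corresponding $p\times p$ submatrices. When $\det A_I\ne0$, let $\zeta_I$ be the unit complex number with the argument of $\det X_I/\det A_I$. Here a vanishing $\det X_I$ is replaced by $1$.

Put $\mathcal B_I=\bigcup_{i\in I}B(i,R)$ and $\lambda_I=\sigma^{-2}\sum_{j\in\mathcal B_I}\|a_j^\circ\|^2$. Call $I$ and $I'$ *separated* if $\mathcal B_I\cap\mathcal B_{I'}=\emptyset$.

**Step 1: Separated tuples cannot agree on a phase too precisely.** We show that, for separated tuples with nonzero determinants,

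$$\Pr\{|\arg(\zeta_I\bar\zeta_{I'})|\le x\}\le\frac4\pi(1+\lambda_I)\,x . \tag{14}$$

Let $D$ be the matrix with entries $e^{-\mathrm i\phi_j}r_t(j)$, for $j\in\mathcal B_I$ and $t\le T$. Its columns are $A^\circ_{\mathcal B_I}s_t+\sigma w_t'$ with standard Gaussian $w_t'$, and $(S,D)$ is independent of the phases. By locality, $\zeta_I$ is a function of $D$ and the phases in $\mathcal B_I$. For an integer $k$, let $h_k(D)$ be the average of $\zeta_I^k$ over these phases.

Multiplying $D$ by $e^{\mathrm i\psi}$ and subtracting $\psi$ from every phase leaves the observations unchanged. It multiplies $\det A_I$ by $e^{-\mathrm ip\psi}$. Therefore

$$h_k(e^{\mathrm i\psi}D)=e^{\mathrm ikp\psi}h_k(D). \tag{15}$$

The law of $D$ is invariant under this rotation. A monomial of degree $u$ in the entries of $D$ and $\bar D$ is multiplied by $e^{\mathrm iv\psi}$ for some integer $|v|\le u$. By (15), $h_k$ is thus orthogonal to all polynomials of degree less than $|k|$.

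A singular value decomposition of $A^\circ_{\mathcal B_I}$ shows that the canonical correlations between $D$ and $S$ are at most $\varrho=\sqrt{\lambda_I/(1+\lambda_I)}$. By Mehler's formula [22, Ch. 4], conditional expectation given $S$ maps the degree-$u$ Hermite component in $D$ into the degree-$u$ component in $S$, with norm at most $\varrho^u$. Since $|h_k|\le1$,

$$\big\|\mathbb E[\zeta_I^k\mid S]\big\|_{L^2}=\big\|\mathbb E[h_k(D)\mid S]\big\|_{L^2}\le\varrho^{|k|}.$$

Given $S$, the variables $\zeta_I$ and $\zeta_{I'}$ are independent, because they use disjoint phases and noises. Hence $|\mathbb E(\zeta_I\bar\zeta_{I'})^k|\le\varrho^{|k|}$ for all $k$. It follows that $\arg(\zeta_I\bar\zeta_{I'})$ has a density bounded by

$$\frac1{2\pi}\sum_{k\in\mathbb Z}\varrho^{|k|}=\frac{(1+\varrho)^2}{2\pi(1-\varrho^2)}\le\frac2\pi(1+\lambda_I),$$

which proves (14).

For a covariance-based algorithm, adding $\psi$ to every phase with $D$ fixed leaves $X_I$ unchanged. It multiplies $\zeta_I$ by $e^{-\mathrm ip\psi}$. Then $h_k=0$ for all $k\ne0$, and (14) holds with $\lambda_I$ replaced by $0$.

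**Step 2: Many tuples are well conditioned.** Draw $I$ uniformly from all $N^p$ tuples. The Cauchy–Binet formula and Hadamard's inequality give

$$\mathbb E_I|\det A_I|^2=p!\,\det(A^HA/N)\ge\mu^{-p},\qquad\mathbb E_I|\det A_I|^4\le\mu^{2p}.$$

By the Paley–Zygmund and Markov inequalities, there are $c_1,C_1>0$, depending only on $p$ and $\mu$, with the following property. The set $\mathcal I$ of tuples with $|\det A_I|\ge c_1$ and all row norms at most $C_1$ contains at least $3c_1N^p$ tuples. This set does not depend on the phases.

**Step 3: Small error forces agreement.** We may assume that $\epsilon$ is below a constant depending on $p$ and $\mu$. Suppose that $\mathcal L\le\epsilon$, and let $G$ attain the minimum in (2). At most $c_1N/p$ rows have $\|a_i-x_iG\|^2>p\epsilon/c_1$. So at least $2c_1N^p$ tuples of $\mathcal I$ contain no such row. For each of them, multilinearity of the determinant gives

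$$\Big|\frac{\det X_I\,\det G}{\det A_I}-1\Big|\le C\sqrt\epsilon .$$

Any two of these tuples therefore satisfy $|\arg(\zeta_I\bar\zeta_{I'})|\le C\sqrt\epsilon$.

Take $c=c_1^2/p^2$ in the theorem. Then at most $c_1^2N^{2p}$ pairs of tuples are not separated. On the event $\{\mathcal L\le\epsilon\}$, at least $3c_1^2N^{2p}$ separated pairs from $\mathcal I$ thus agree to within $C\sqrt\epsilon$. Taking expectations and applying (14),

$$3c_1^2\Pr\{\mathcal L\le\epsilon\}\le C\sqrt\epsilon\;\mathbb E_I(1+\lambda_I)\le C\sqrt\epsilon\,(1+p\Lambda).$$

This proves the first assertion. The second follows in the same way, with $\lambda_I$ replaced by $0$. ∎
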